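# Minimax estimation of power densities of size-biased data under warping by their own distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montoril, Pinheiro and Vidakovic estimate a power $f^a$ of a density from size-biased data. Their best numerical results use a basis warped by the empirical distribution function, a case their theory leaves out. We ask what this warping can achieve. For $1/2\le a\le1$, we study the minimax risk when $f^a\circ G^{-1}$ lies in a Sobolev ball of order $m$, where $G$ is the unknown distribution function of the data. On the unit interval, with any integrable biasing function $w$, the rate is $n^{-2m/(2m+1)}$ if and only if $\int w^{-1/(2m)}<\infty$. On the half-line, with $w(x)\asymp x^\beta$, we find the exact order of the risk for every $\beta\ge0$, logarithms included. Under Hellinger loss the classical rate holds exactly when $1/(2m)<\beta<2m$, whereas over ordinary Sobolev balls it holds for no $\beta$. The optimal estimator needs neither a pilot estimate nor a lower bound on $f$. A regularized version adapts up to a logarithmic factor.

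## 1. Introduction

In many sampling schemes, the chance that a unit is recorded depends on its size. If $f$ is the density of interest, the data $Y_1,\dots,Y_n$ are then i.i.d. with density
$$g=\frac{wf}{\mu},\qquad \mu=\int wf,$$
where $w$ is a known biasing function. We write $G$ for the distribution function of $g$. The standard example is $w(x)=x^\beta$ on $(0,\infty)$, with $\beta=1$ for length bias.

The model goes back to Cox [6]. Jones [10] studied kernel estimators, and El Barmi and Simonoff [8] transformed the data by a primitive of $w$. Efromovich [7] found the sharp minimax risk over Sobolev classes, in which the bias enters through the coefficient of difficulty $\int f^2/g$. Wavelet estimators appear in [3, 19], and estimation through $\sqrt f$ in [18]. For unbiased data, an unbounded support is known to slow down the minimax rates for some losses [9, 12].

Montoril, Pinheiro and Vidakovic [16] expand $f^a$ in a wavelet basis warped by a distribution function $H$, a device used for regression in [13]. Their theorems take $H$ fixed, and require $f$, $w$ and $H'$ to be bounded away from zero and infinity. For $a\ne1$ they obtain the rate $(\log n/n)^{(2m-1)/(2m+1)}$. Their simulations favour the empirical warp $H=\hat G$, above all where $w$ is small.

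The approximation error of a warped basis is governed by $f^a\circ H^{-1}$. The empirical warp therefore relies on the smoothness of $f^a\circ G^{-1}$, a condition that is nonlinear in $f$. How well can $f^a$ be estimated under this condition alone, and how does the answer depend on $w$? For $a=1$ and $w=1$, the function $f^a\circ G^{-1}$ is Parzen's density-quantile function [17]. It and its reciprocal have been estimated in [4, 11], and estimated distribution functions serve as transformations in [20]. We know of no minimax theory for the density over the resulting classes.

We show that the role of $\int f^2/g$ is taken by $\int f^{2a}g^{-1/(2m)}$, which is much less sensitive to small values of $w$. On the half-line we obtain matching upper and lower bounds in five regimes. The estimator is built from spacings. It is related to Wahba's interpolation at order statistics [22], but it is polynomial in the rank rather than in $x$. Its partition follows Birman and Solomyak [2], and its regularization follows Lepski's method [15].

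Section 2 contains the estimators and the results, Section 3 some final remarks, and the Appendix all proofs.

## 2. Empirically warped estimator

### 2.1. A brief review of warped bases

The piecewise polynomials of degree less than $m$ on the dyadic partitions of $[0,1]$ form the multiresolution spaces of Alpert's multiwavelets [1]. After warping by $\hat G$, they become polynomials in the rank on dyadic blocks of order statistics.

Let the sample space $\mathcal X$ be $(0,1)$ or $(0,\infty)$. Put $k_0=80m$, and let $N$ be the largest number of the form $k_02^J$ not exceeding $n+1$. Order the first $N-1$ observations, and set $Y_{(0)}=0$ and $Y_{(N)}=\sup\mathcal X$.

A *block* of size $k=k_02^j\le N$ is an interval $B=[Y_{(i)},Y_{(i+k)})$ with $i$ a multiple of $k$. Its length is $|B|$. Its rank coordinate is $t_B(x)=l/k$ for $Y_{(i+l)}\le x<Y_{(i+l+1)}$, an affine function of $\hat G(x)$.

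For an interval $C$ made of $k_C$ consecutive spacings, let
$$W_C=\int_Cw,\qquad T_C=\Big(\frac{k_C}{NW_C}\Big)^a,$$
with $T_C=0$ if $W_C=\infty$. This is a crude local estimate of $\theta=(f/\mu)^a$.

### 2.2. Estimation with a fixed tuning parameter

Let $J_j=[\frac{2j-2}{2m},\frac{2j-1}{2m}]$ for $j=1,\dots,m$. Given a block $B$, let $C_j\subset B$ be the interval between the two order statistics whose rank coordinates are the endpoints of $J_j$. For a polynomial $P$, put
$$\Pi_j(P)=\Big(2m\int_{J_j}P^{-1/a}\Big)^{-a}$$
if $P>0$ on $J_j$, and $\Pi_j(P)=0$ otherwise.

Suppose $W_B<\infty$. A pair $(P,d)$ with $\deg P<m$ and $d\ge0$ is *feasible* if
$$\Pi_j(P-d)\le T_{C_j}\le\Pi_j(P+d),\qquad j=1,\dots,m.$$
Choose a feasible pair $(\hat P_B,\hat d)$ with $\hat d$ within $T_B/k$ of the infimum of the feasible $d$. The local estimate is
$$\hat\theta_B(x)=\min\{\hat P_B(t_B(x))_+,\ KT_B\},\qquad x\in B,$$
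where $K=K(m)$ is fixed in the Appendix. If $W_B=\infty$, put $\hat\theta_B=0$.

Given $\lambda>0$, call $B$ *accepted* if
$$W_B<\infty,\qquad \sup_{[0,1]}|\hat P_B|\le KT_B,\qquad |B|\,(k/N)^{2m-1}\le\lambda. \tag{1}$$
Let $\hat\theta=\hat\theta_B$ on each maximal accepted block, and $\hat\theta=0$ elsewhere. Estimate $1/\mu$ by
$$\hat S=\int_0^1\hat\theta^{1/a}+\frac1n\sum_{i=1}^n\frac{\mathbf 1(Y_i>1)}{w(Y_i)}. \tag{2}$$
Let $M$ be an upper bound for $f$. The estimator $\hat f^a_\lambda$ is the projection of $\hat\theta/\hat S^a$ on the $L_2$ ball of radius $M^{a-1/2}$, which contains $f^a$. It is zero if $\hat S=0$.

### 2.3. Regularized estimation

Suppose only a bound $m\le m_0$ is known, and compute the local estimates with $m_0$ in place of $m$. Let $e_k=A\sqrt{\log n/k}$, where $A=A(m_0)$ is a large constant, and consider only blocks with $e_k\le1/2$.

Call $B$ *admissible* if every such block $B'\subset B$, of size $k'$, satisfies
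$$\sup_{B'}|\hat\theta_B-\hat\theta_{B'}|\le2Ke_{k'}T_{B'}. \tag{3}$$
Let $\tilde\theta=\hat\theta_B$ on each maximal admissible block. Normalizing and projecting as above gives $\tilde f^a$.

### 2.4. Theoretical results

**Definition 1.** The self-warped Sobolev ball $\mathcal F$ consists of the densities $f\le M$ on $\mathcal X$ such that $\mu<\infty$ and
$$f^a=r\circ G\ \text{ on }\mathcal X,\qquad r\in W_2^m([0,1]),\qquad\|r^{(m)}\|_2\le U.$$
Its minimax risk is $R_n=\inf\sup_{f\in\mathcal F}\mathbb E\|\hat f^a-f^a\|_2^2$, where the infimum is over all estimators and the norm is that of $L_2(\mathcal X,dx)$.

**Assumptions**

- (a1) $1/2\le a\le1$, and $m\ge1$ is an integer.
- (a2) $\mathcal X=(0,1)$, and $w$ is measurable with $0<w<\infty$ almost everywhere.
- (a3) $\mathcal X=(0,\infty)$, $w(x)\asymp x^\beta$ for some $\beta\ge0$, and $\mathcal F$ is further restricted by $\mu\le M$.

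We always assume (a1) and one of (a2), (a3), and we take $n$ large. Put $\gamma=2m/(2m+1)$.

**Remark 1.** The constants in $\lesssim$ and $\asymp$ may depend on $a,m,m_0,U,M$. Under (a3) they may also depend on $\beta$ and on the constants in $w\asymp x^\beta$. Under (a2) they do not depend on $w$. The lower bounds require $U$ and $M$ to exceed a constant, which again does not depend on $w$ under (a2).

Let $E(x,h)=\{y\in\mathcal X:|G(y)-G(x)|\le h\}$. For $f(x)>0$, let $h_\lambda(x)$ be the supremum of the $h>0$ such that
$$\tfrac12f^a(x)\le f^a\le2f^a(x)\ \text{ on }E(x,h),\qquad |E(x,h)|\,h^{2m-1}\le\lambda. \tag{4}$$
This is a local bandwidth on the quantile scale. Define
$$\Phi_f(\nu,\lambda)=\lambda+\int_{f>0}f^{2a}\min\Big\{1,\frac1{\nu h_\lambda}\Big\}.$$

**Theorem 1.** *For all $f\in\mathcal F$ and $\lambda>0$,*
$$\mathbb E\|\hat f^a_\lambda-f^a\|_2^2\lesssim\Phi_f(n,\lambda)+\frac{\log n}n.$$

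On the unit interval this bound can be evaluated without any regularity of $w$.

**Theorem 2.** *Suppose (a2). For all $f\in\mathcal F$ and $\nu,\lambda>0$,*
$$\Phi_f(\nu,\lambda)\lesssim\lambda+\frac1\nu+\frac1\nu\min\Big\{\lambda^{-\frac1{2m}}\int_{f>0} f^{2a}g^{-\frac1{2m}},\ \lambda^{-\frac1{2m-1}}\Big\}. \tag{5}$$
*If $\int w=1$ and $D=\int w^{-1/(2m)}\in[1,\infty]$, then*
$$R_n\lesssim\min\Big\{\Big(\frac Dn\Big)^\gamma,\ n^{-\frac{2m-1}{2m}}\Big\},\qquad \liminf_{n\to\infty}n^\gamma R_n\gtrsim D^\gamma.$$
*In particular, $R_n\asymp n^{-\gamma}$ if and only if $D<\infty$.*

Thus the rate is never slower than $n^{-(2m-1)/(2m)}$, however fast $w$ vanishes. On the half-line, the tails of $f$ are a second source of difficulty. The next theorem is our main result.

**Theorem 3.** *Suppose (a3), and let $q=1/(1+\beta)$ and $\beta_*=\frac{2m+1}{4am}-1$. Then $R_n\asymp\varepsilon_n$, where*
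$$\varepsilon_n=\begin{cases}
n^{-m(2-q/a)}, & \beta<\beta_*,\\
n^{-\gamma}(\log n)^{1-q}, & \beta=\beta_*,\\
n^{-\gamma}, & \beta_*<\beta<2m,\\
(\log n/n)^{\gamma}, & \beta=2m,\\
n^{-(2m-1+q)/(2m)}, & \beta>2m.
\end{cases}$$
*The rate is attained by $\hat f^a_\lambda$ with $\lambda=\varepsilon_n$.*

For $a=1/2$ the loss is the squared Hellinger distance, and $\beta_*=1/(2m)$.

**Corollary 1.** *Suppose (a3) and $a=1/2$. Then $R_n\asymp n^{-\gamma}$ if and only if $1/(2m)<\beta<2m$.*

This range contains length bias for every $m$. For smoothness in the usual sense, the corresponding range is empty.

**Theorem 4.** *Let $w$ be as in (a3). Let $R_n^\circ$ be the minimax squared Hellinger risk over the densities with $f\le M$, $\mu\le M$ and $\|(\sqrt f)^{(m)}\|_2\le U$. Then $n^\gamma R_n^\circ\to\infty$ for every $\beta\ge0$.*

The regularized estimator needs neither $m$ nor $U$.

**Theorem 5.** *For all $m\le m_0$ and $f\in\mathcal F$,*
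$$\mathbb E\|\tilde f^a-f^a\|_2^2\lesssim\inf_{\lambda>0}\Phi_f\Big(\frac n{\log n},\lambda\Big)+\frac{\log n}n.$$
*Hence $\tilde f^a$ attains the upper bounds of Theorems 2 and 3 with $n/\log n$ in place of $n$.*

### 2.5. A few special cases

*Bounded or power bias on $(0,1)$.* If $w$ is bounded away from zero and infinity, the rate is $n^{-\gamma}$ for every $a\in[1/2,1]$. So neither a nontrivial power nor an estimated warp slows it down. If $w\propto x^\beta$, the same rate holds exactly when $\beta<2m$.

*Example 1 of [16].* Here $f$ is the Beta$(2.5,2.5)$ density and $w=x^{-2}(1-x)^{-2}$. Then $G^{-1}(u)=\sin^2(\pi u/2)$ and $f\circ G^{-1}\propto\sin^3(\pi u)$. With $a=1$, Theorem 1 and (5) give the rate $n^{-2m/(2m+1)}$ for every $m$, although $f\notin W_2^2$.

*Unbiased data on $(0,\infty)$.* For $\beta=0$, the rate is $n^{-\gamma}$ if $a\ge\frac12+\frac1{4m}$, and $n^{-m(2-1/a)}$ otherwise.

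*Tails.* Under (a3), let $W(x)=\int_0^xw$. The function $r$ is linear for $f\propto e^{-W}$ with $a=1$, and for $f\propto(1+W)^{-2}$ with $a=1/2$. For $f\propto e^{-W}$ with $a=1/2$, however, $r\propto\sqrt{1-u}\notin W_2^1$. Corollary 1 and Theorem 4 therefore compare two different assumptions. They do not say that warping helps for every density.

## 3. Conclusions and further remarks

Smoothness on the quantile scale of the data makes estimation of $f^a$ tolerant of small values of $w$, in agreement with the simulations in [16]. On the half-line, the slower rates have two separate causes. For $\beta\ge2m$, too few observations fall near the origin. For small $\beta$, the constraint on $\mu$ allows long stretches of low density.

We have not determined sharp constants, or whether the logarithm in Theorem 5 is needed. Powers $a>1$ are also left open, because the plug-in term in (2) is then not Lipschitz in $\hat\theta$.

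## Appendix. Proofs of the theoretical results

The final estimators are unchanged when $w$ is rescaled, so in the upper bounds we take $\mu=1$ and $\theta=f^a$. Under (a3) this preserves $w\asymp x^\beta$, because $f\le M$ forces $\mu\gtrsim1$. Since $0\le r\le M^a$, interpolation gives $\|r'\|_2\lesssim1$, and hence
$$|r(u)-r(v)|\lesssim|u-v|^{1/2}. \tag{6}$$

Let $U_i=G(Y_{(i)})$. These are uniform order statistics, with $U_0=0$ and $U_N=1$. For $C=[Y_{(i)},Y_{(i+k_C)})$, put $I_C=[U_i,U_{i+k_C}]$, $u_C=|I_C|$ and $z_C=Nu_C/k_C$.

For a block $B$ of size $k$ starting at rank $i$, let $r_B(t)=r(U_i+u_Bt)$ on $[0,1]$ and $r_B^*=\max r_B$. Let $\delta_B$ be the uniform distance from $r_B$ to the polynomials of degree less than $m$. By Taylor's formula,
$$\delta_B^2\le u_B^{2m-1}\int_{I_B}(r^{(m)})^2. \tag{7}$$
The noise in $B$ is measured by
$$\xi_B=\frac1k+\max_{l\le k}\Big|\frac{U_{i+l}-U_i}{u_B}-\frac lk\Big|+\max_{C\in\{B,C_1,\dots,C_m\}}\big(|z_C-1|+|z_C^{-1}-1|\big).$$

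We use four lemmas, which are proved at the end.

**Lemma 1.** *There is $c_1=c_1(m)\ge1$ such that, if $W_B<\infty$ and $\xi_B\le1$, then both $\|\hat P_B-r_B\|_\infty$ and $\sup_B|\hat P_B\circ t_B-\theta|$ are at most $c_1(\delta_B+\xi_Br_B^*)$.*

**Lemma 2.** *A block of size $k$ with given ranks satisfies $\mathbb P(\xi_B>y)\lesssim e^{-cky^2}$ for $0<y\le1$. If $\xi_k(x)$ is the noise in the block of size $k$ containing a fixed point $x$, then $\mathbb E\xi_k(x)^p\lesssim k^{-p/2}$ for $1\le p\le8$, uniformly in $x$.*

**Lemma 3.** *If $0\le r\in W_2^m([0,1])$, the total variation of $r^{1/m}$ is at most $4m(\|r\|_\infty^{1/m}+\|r^{(m)}\|_2^{1/m})$.*

For $C^m$ functions, Lemma 3 goes back to [5]; see also [14]. We include a proof for the Sobolev case.

For the lower bounds we pass, as in [8], to $Z=W(Y)$ with $W(x)=\int_0^xw$. A *baseline* is a smooth function $\rho$ on $[0,1]$ of the following kind:

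- Under (a2) with $\int w=1$, we take $\rho\equiv1$.
- Under (a3), $\rho$ is nonincreasing, equals one on $[0,1/2]$, vanishes only at $1$, and has $\|\rho^{(m)}\|_2\lesssim1$.

It defines a law for $Z$ with quantile function $z(u)=\int_0^u\rho^{-1/a}$, and we put $x(u)=W^{-1}(z(u))$. A *cell* is an interval of length $h_i\ge1/n$ on which $\rho$ has a constant value $t_i$. Let $\ell_i$ be the length of the image of its middle third under $x(\cdot)$.

**Lemma 4.** *Take disjoint cells whose images avoid an interval $X_0\subset x(\{\rho=1\})$ with $|X_0|\gtrsim1$. Then*
$$\sum_i\frac{t_i^2}{nh_i^{2m}}\lesssim1\quad\Longrightarrow\quad R_n\gtrsim\sum_i\frac{t_i^2\ell_i}{nh_i}.$$

### Proof of Theorem 1

*Preliminary bounds.* We have $T_B=z_B^{-a}(u_B/W_B)^a$, and $u_B/W_B$ is the $w$-weighted mean of $f$ over $B$.

Call $B$ *steady* if $0<r_B^*\le4\min r_B$, and set $K=8(1+2c_1)$. If $B$ is steady and $\xi_B\le1/2$, then $W_B<\infty$. Since $\delta_B\le r_B^*$, Lemma 1 gives
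$$r_B^*/8\le T_B\le2r_B^*,\qquad\|\hat P_B\|_\infty\le(1+2c_1)r_B^*\le KT_B. \tag{8}$$

Let $\chi=1$ under (a2) and $\chi=0$ under (a3). Every block satisfies
$$\int_BT_B^2\,dx\lesssim(1+\xi_B)^2\int_B(\theta^2+\chi u_B)\,dx. \tag{9}$$
This is trivial if $W_B=\infty$. Under (a2), it follows from $T_B\le(1+\xi_B)r_B^*$ and (6). Under (a3), $\sup_Bw\lesssim W_B/|B|$, so $u_B/W_B\lesssim|B|^{-1}\int_Bf$, and Jensen's inequality applies because $2a\ge1$.

*Error on the selected blocks.* Let $B$ be accepted.

- If $\xi_B\le1/(2c_1)$, Lemma 1 and (1) give $r_B^*\le2KT_B+2c_1\delta_B$. Hence $|\hat\theta_B-\theta|\lesssim\delta_B+\xi_BT_B$. Also $u_B\le2k/N$, so (1) and (7) give $|B|\delta_B^2\lesssim\lambda\int_{I_B}(r^{(m)})^2$.
- If $\xi_B>1/(2c_1)$, then $|\hat\theta_B-\theta|\le KT_B+\theta\lesssim\xi_B(T_B+\theta)$.

The set not covered by accepted blocks is a union of blocks of size $k_0$. On these the error is $\theta\le k_0\xi_B\theta$.

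Let $\hat k(x)$ be the size of the block used at $x$, equal to $k_0$ on the uncovered set, and put $\zeta_k=\xi_k^2(1+\xi_k)^2$. Summing over blocks and using (9),
$$\|\hat\theta-\theta\|_2^2\lesssim\lambda+\int\theta^2\zeta_{\hat k}+\chi\int_0^1\sum_k\zeta_k(1+\xi_k)\frac kN.$$
By Lemma 2, the last term has mean $O(\log n/n)$, and $\mathbb E\zeta_k^2\lesssim k^{-2}$.

*The selected size.* Fix $x$ with $\theta(x)>0$. In all cases $\mathbb E\zeta_{\hat k}\le\sum_k\mathbb E\zeta_k\lesssim1$.

Suppose some block size satisfies $2k/N<h_\lambda(x)$, and let $k_*$ be the largest one. If $\xi_{k_*}\le1/2$, the block of that size containing $x$ lies in $E(x,2k_*/N)$. It is steady by (4), and accepted by (4) and (8). So $\hat k\ge k_*$ on this event, and
$$\mathbb E\zeta_{\hat k}\le\sum_{k\ge k_*}\mathbb E\zeta_k+\mathbb P(\xi_{k_*}>\tfrac12)^{1/2}\Big(\sum_k\mathbb E\zeta_k^2\Big)^{1/2}\lesssim\frac1{k_*}\lesssim\frac1n+\frac1{nh_\lambda(x)}.$$
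If there is no such size, then $nh_\lambda(x)\lesssim1$. Therefore $\mathbb E\|\hat\theta-\theta\|_2^2\lesssim\Phi_f(n,\lambda)+\log n/n$.

*Normalization.* Let $V$ be the empirical mean in (2) minus its expectation $\int_{x>1}f$. Then $\mathbb EV^2\lesssim1/n$. Since $1\le1/a\le2$ and $\theta$ is bounded,
$$\min\{1,|\hat S-1|\}\lesssim\|\hat\theta-\theta\|_2+|V|.$$
Treating $|\hat S-1|\le1/2$ and its complement separately, and using the projection, we obtain
$$\|\hat f_\lambda^a-f^a\|_2\lesssim\min\{1,\ \|\hat\theta-\theta\|_2+|V|\}. \tag{10}$$
This completes the proof. ∎

In the next two proofs, $L(x)$ is the supremum of the $h$ satisfying the first condition in (4). By (6),
$$L\gtrsim\theta^2. \tag{11}$$

### Proof of Theorem 2

*Upper bounds.* By (11), the points with $h_\lambda=L$ contribute $O(1/\nu)$ to $\Phi_f$. At the other points $h_\lambda\ge\lambda^{1/(2m-1)}$, because $|E|\le1$. This gives the second bound in (5).

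For the first bound, let $\sigma=1/(g\circ G^{-1})$ and $\varphi=r^{2\gamma}\sigma$. Let $\varphi^*$ be the Hardy–Littlewood maximal function of $\varphi$. If $h_\lambda(x)<h<L(x)$ and $u=G(x)$, then
$$\lambda<h^{2m-1}\int_{[u-h,u+h]\cap[0,1]}\sigma\lesssim h^{2m}r(u)^{-2\gamma}\varphi^*(u).$$
Let $h$ decrease to $h_\lambda(x)$, and note that $2-\gamma/m=2\gamma$. The maximal inequality in $L_{1/\gamma}$ gives
$$\int_{h_\lambda<L}\frac{\theta^2}{h_\lambda}\,dx\lesssim\lambda^{-\frac1{2m}}\int\varphi\,(\varphi^*)^{\frac1{2m}}\,du\lesssim\lambda^{-\frac1{2m}}\int\varphi^{1/\gamma}du=\lambda^{-\frac1{2m}}\int_{f>0} f^{2a}g^{-\frac1{2m}}.$$
This proves (5).

If $\int w=1$ in the original scale, then $\mu\le M$ and the last integral is $O(D)$. The choices $\lambda=(D/n)^\gamma$ and $\lambda=n^{-(2m-1)/(2m)}$ give the upper bound on $R_n$.

*Lower bound.* Let $X_1$ be a half of $(0,1)$ with $\int_{X_1}w^{-1/(2m)}\ge D/2$, and let $X_0$ be the other half. Divide $W(X_1)$ into finitely many equal intervals $A_j$. Let $s_j$ be the mean of $(W^{-1})'$ over $A_j$, and put
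$$S=\sum_j|A_j|s_j^{1/\gamma},\qquad h=(S/n)^{1/(2m+1)}.$$
Tile $A_j$ with equal cells of length asymptotic to $hs_j^{-1/(2m)}$. The first sum in Lemma 4 is then asymptotic to $S/(nh^{2m+1})=1$.

The indicator of the middle thirds converges weakly-$*$ to $1/3$ on $A_j$, so the second sum is asymptotic to $S/(3nh)$. Hence $\liminf n^\gamma R_n\gtrsim S^\gamma$. As the partition is refined, Lebesgue's differentiation theorem and Fatou's lemma give $\liminf S\ge\int_{X_1}w^{-1/(2m)}\ge D/2$. ∎

### Proof of Theorem 3

Put $\kappa=2-q/a\ge0$ and $\eta=\kappa-\gamma/m$. The sign of $\eta$ is that of $\beta-\beta_*$.

**Upper bound.** We show that $\Phi_f(\nu,\varepsilon_\nu)\lesssim\varepsilon_\nu$ for all large real $\nu$. If $\kappa=0$, then $\varepsilon_\nu=1$ and this is clear. Assume $\kappa>0$ and let $\lambda=\varepsilon_\nu$. In all regimes,
$$\lambda\gtrsim\nu^{-\gamma}+\nu^{-m\kappa},\qquad \nu^{-1}\lambda^{-1/(2m)}\lesssim\lambda.$$

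For $h<L(x)$, the interval $E=E(x,h)$ satisfies
$$|E|\max\{x,|E|\}^\beta\lesssim\int_Ew\lesssim h/f(x).$$
Consequently
$$h_\lambda\gtrsim\min\{L,h^\circ\},\qquad h^\circ=\max\big\{(\lambda fx^\beta)^{\frac1{2m}},\ (\lambda f^q)^{\frac1{2m-1+q}}\big\}.$$
It suffices to bound the integral in $\Phi_f$ twice, once with $h^\circ$ and once with $L$ in place of $h_\lambda$.

*Step 1: the region $x\le1$.* The integral with $L$ is $O(1/\nu)$ by (11). Since $f\le M$ and $2a\ge1$, the integral with $h^\circ$ is at most a constant times
$$\frac1\nu\int_0^1\min\big\{(\lambda x^\beta)^{-\frac1{2m}},\lambda^{-\frac1{2m-1+q}}\big\}dx\lesssim\frac1\nu\begin{cases}\lambda^{-1/(2m)},&\beta<2m,\\ \lambda^{-1/(2m)}\log\nu,&\beta=2m,\\ \lambda^{-(1-q)/(2m-1+q)},&\beta>2m.\end{cases}$$
Here the two terms of the minimum cross at $x=\lambda^{q/(2m-1+q)}$. Each bound is $O(\lambda)$.

*Step 2: level sets in $x>1$.* For each power of two $t\le M^a$, let
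$$A_t=\{x>1:t\le\theta<2t\},\qquad p_t=\int_{A_t}g,$$
so that $\sum_tp_t\le1$. A measurable set $E\subset(1,\infty)$ has $\int_Ew\gtrsim\max\{|E|,|E|^{1+\beta}\}$. Thus, for $E\subset A_t$ and $q\le q'\le1$,
$$|E|\lesssim\Big(t^{-1/a}\int_Eg\Big)^{q'}. \tag{12}$$
In particular, $\int_{A_t}\theta^2\lesssim t^\kappa$. The levels $t<\nu^{-m}$ therefore contribute $O(\nu^{-m\kappa})$. Only $O(\log\nu)$ levels remain.

*Step 3: the integral with $h^\circ$.* This is at most
$$\nu^{-1}\lambda^{-\frac1{2m}}\sum_{t\ge\nu^{-m}}Q_t,\qquad Q_t=\int_{A_t}f^{2a-\frac1{2m}}x^{-\frac\beta{2m}}dx.$$
If $\beta\ge2m$, then $\sum_t Q_t\lesssim\int_1^\infty f^{1/2}x^{-1}dx\le1$.

If $\beta<2m$, put $b=q(1-\beta/(2m))\in(0,1]$. By rearrangement and (12),
$$Q_t\lesssim t^{2-\frac1{2ma}}|A_t|^{1-\frac\beta{2m}}\lesssim t^{\eta/\gamma}p_t^b.$$
The sum is $O(1)$ for $\eta>0$ and $O(\nu^{-m\eta/\gamma})$ for $\eta<0$. For $\eta=0$, Hölder's inequality bounds it by $O((\log\nu)^{1-b})$, and $1-b=(1-q)/\gamma$. In each case the total is $O(\lambda)$.

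*Step 4: the integral with $L$.* Let $v_t$ be the total variation of $r^{1/m}$ after $r$ is clipped to $[t/2,4t]$. Lemma 3 gives $\sum_tv_t\lesssim1$.

If $x\in A_t$ and $L(x)<s$, the clipped function varies by at least $ct^{1/m}$ within distance $s$ of $G(x)$. Fubini's theorem yields
$$\int_{A_t\cap\{L<s\}}g\lesssim\min\{p_t,\ s\,v_t\,t^{-1/m}\}. \tag{13}$$
The contribution of level $t$ is at most
$$Q_t'=4t^2\int_1^\infty\big|A_t\cap\{L<y/\nu\}\big|\,y^{-2}dy.$$

Suppose first that $q\ge\gamma$. Use (12) with $q'=q$, (13), and the inequality $\min\{p,s\}^q\le p^{q-\gamma}s^\gamma$. This gives
$$Q_t'\lesssim\nu^{-\gamma}t^\eta(p_t+v_t)^q.$$
The sum over $t\ge\nu^{-m}$ is $O(\nu^{-\gamma})$ if $\eta>0$, $O(\nu^{-\gamma}(\log\nu)^{1-q})$ if $\eta=0$, and $O(\nu^{-m\kappa})$ if $\eta<0$.

Suppose next that $q<\gamma$. Since $t^{-1/a}\lesssim t^{-2}$, (12) and (13) give, for each fixed $q'\in[q,1)$,
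$$Q_t'\lesssim t^2\big(t^{-2/\gamma}/\nu\big)^{q'}=\nu^{-\gamma}\big(t\nu^{\gamma/2}\big)^{2(1-q'/\gamma)}.$$
Take $q'=q$ for $t\le\nu^{-\gamma/2}$, and $q'\in(\gamma,1)$ for larger $t$. Both series are geometric, and their sum is $O(\nu^{-\gamma})$.

Theorem 1 now gives $R_n\lesssim\varepsilon_n$.

**Lower bound.** We apply Lemma 4 with $X_0=W^{-1}([1/4,1/2])$. Note that $dx/dz\asymp z^{q-1}$, and that $z(u)=u$ on $[0,1/2]$. In the first three cases any fixed baseline will do.

*Case $\beta_*<\beta<2m$.* Tile $[1/8,1/4]$ with cells of length $h\asymp n^{-1/(2m+1)}$. The lemma gives $R_n\gtrsim1/(nh)\asymp n^{-\gamma}$.

*Case $\beta>2m$.* Use the single cell $[0,h]$ with $h=n^{-1/(2m)}$. Then $R_n\gtrsim h^q/(nh)=\varepsilon_n$.

*Case $\beta=2m$.* Let $J=\lfloor c\log n\rfloor$ and $h=(J/n)^{1/(2m+1)}$. For $2\le j\le J$, tile $[2^{-j-1},2^{-j}]$ with cells of length $\asymp h2^{-j/(2m+1)}$. This is possible for small $c$.

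Each of these intervals contributes $\asymp1/J$ to the first sum of the lemma and $\asymp1/(nh)$ to the second. Hence $R_n\gtrsim J/(nh)\asymp\varepsilon_n$.

*Case $\beta<\beta_*$.* Choose a baseline equal to $t=n^{-m}$ on $[5/8,7/8]$, and tile this interval with cells of length between $1/n$ and $2/n$. The first sum is $O(1)$.

In the $z$ scale the middle thirds have total length $\asymp t^{-1/a}$, and they lie below $Ct^{-1/a}$. Thus $\sum\ell_i\gtrsim t^{-q/a}$ and $R_n\gtrsim t^\kappa=\varepsilon_n$.

*Case $\beta=\beta_*$.* Let $J=\lfloor\frac12\log_2n\rfloor$ and $t_j=J^{-m}2^{-j}$. Let $\rho$ descend from $1$ to $t_1$ on $[1/2,5/8]$. Divide $[5/8,7/8]$ into $2J$ equal intervals, which are alternately plateaus at the heights $t_1,\dots,t_J$ and rescaled copies of one smooth descent. Finish with a descent to zero. Then $\|\rho^{(m)}\|_2^2\lesssim1+\sum_jt_j^2J^{2m-1}\lesssim1$.

For $J/2\le j\le J$, tile plateau $j$ with cells of length $h_j\asymp(t_j^2/n)^{1/(2m+1)}$. For large $n$ we have $1/n\le h_j=o(1/J)$. This plateau contributes $O(1/J)$ to the first sum.

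In the $z$ scale, both its length and its right endpoint are $\asymp t_j^{-1/a}/J$. Its contribution to the second sum is therefore at least a constant times
$$\frac{t_j^2\,(t_j^{-1/a}/J)^q}{nh_j}\asymp J^{-q}n^{-\gamma}t_j^\eta=J^{-q}n^{-\gamma}.$$
Summing over $j$ gives $R_n\gtrsim n^{-\gamma}J^{1-q}$. ∎

Corollary 1 is the case $a=1/2$.

### Proof of Theorem 4

Fix $R>2$, and let $X_R=[1/R,1]\cup[2,R]$, $S=\int_{X_R}x^{-\beta}dx$ and $h=(S/n)^{1/(2m+1)}$. Pack $X_R$ with intervals $[x_i,x_i+h]$. For a nonzero $\psi\in C_c^\infty(0,1)$ and $\omega_i\in\{0,1\}$, put
$$\vartheta_\omega(x)=e^{-x/2}+c\sum_i\omega_i(nhx_i^\beta)^{-1/2}\psi\Big(\frac{x-x_i}h\Big),\qquad f_\omega=\frac{\vartheta_\omega^2}{\|\vartheta_\omega\|_2^2}.$$
The perturbation tends to zero uniformly. The squared norm of its $m$th derivative is $O(c^2S/(nh^{2m+1}))=O(c^2)$. So $f_\omega$ lies in the class for large $n$.

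Changing one $\omega_i$ moves the biased density by $O(c^2/n)$ in squared Hellinger distance. Assouad's lemma, in the form stated in the proof of Lemma 4, bounds the risk for $\vartheta_\omega$ from below by a constant times $\sum_i(nx_i^\beta)^{-1}\asymp(S/n)^\gamma$.

As in that proof, the normalizing factor can be read from the unperturbed interval $[1,2]$, so the bound carries over to $\sqrt{f_\omega}$. Thus $\liminf n^\gamma R_n^\circ\gtrsim S^\gamma$, with a constant free of $R$. Finally, $S\to\infty$ as $R\to\infty$, for every $\beta$. ∎

### Proof of Theorem 5

The lemmas are now used with $m_0$. Inequality (7) still holds with $m$, since raising the degree can only decrease $\delta_B$.

Let $\Omega$ be the event that $\xi_B\le e_k$ for all blocks under consideration. By Lemma 2, $\mathbb P(\Omega^c)\lesssim1/n$ if $A$ is large. By (10), it suffices to bound $\|\tilde\theta-\theta\|_2^2$ on $\Omega$.

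Call $B$ *good* if it is steady and $\delta_B\le e_kr_B^*$. For $B'\subset B$ with $B$ good, Lemma 1 and (8) give, on $B'$,
$$|\hat\theta_B-\hat\theta_{B'}|\le4c_1e_{k'}r_B^*\le32c_1e_{k'}T_{B'},$$
where we used $T_{B'}\ge\frac12\min r_B$. So good blocks are admissible. Applying (3) to the maximal admissible block containing $B$ shows that $|\tilde\theta-\theta|\lesssim e_k\theta$ on $B$.

The points in no good block form a union of blocks $B'$ of the smallest size considered, which is $\asymp\log n$. On these, (3) gives $\tilde\theta\le2KT_{B'}$.

Let $e(x)$ be the least $e_k$ among the good blocks containing $x$, and $e(x)=1$ if there is none. By (9),
$$\|\tilde\theta-\theta\|_2^2\lesssim\int\theta^2e^2+\frac{\log n}n.$$

Fix $\lambda>0$, and let $\mathcal B$ be the family of maximal steady blocks with $|B|(k/N)^{2m-1}\le\lambda$. By (7), $\sum_{B\in\mathcal B}|B|\delta_B^2\lesssim\lambda$.

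Let $x\in B\in\mathcal B$, with $B$ of size $k$. Any sub-block containing $x$ whose size $k'$ satisfies $e_{k'}\theta(x)\ge\delta_B$ is good. Taking the largest such sub-block gives
$$e(x)\theta(x)\lesssim e_k\theta(x)+\delta_B.$$
This also holds if there is none, because then $\delta_B\gtrsim\theta(x)$.

If $nh_\lambda(x)\ge C\log n$ with $C$ large, then (4) places $x$ in a block of $\mathcal B$ of size $k\gtrsim n\min\{1,h_\lambda(x)\}$. At the other points we use $e\le1$. Hence
$$\int\theta^2e^2\lesssim\Phi_f(n/\log n,\lambda)+\frac{\log n}n.$$
The last assertion of the theorem follows from the bounds on $\Phi_f$ proved above. ∎

### Proof of Lemma 1

Let $P$ be a best approximation of $r_B$. Then $\|P\|_\infty\le2r_B^*$, so $\|P'\|_\infty\lesssim r_B^*$.

Let $\tau_j$ be the increasing affine map from $J_j$ onto $(I_{C_j}-U_i)/u_B$. It satisfies $|\tau_j(t)-t|\le\xi_B$. Hence $s_j=z_{C_j}^{-a}\,r_B\circ\tau_j$ obeys
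$$|s_j-P|\le d_0:=\delta_B+C\xi_Br_B^*\quad\text{on }J_j.$$
The substitution $u=G(x)$ gives
$$2m\int_{J_j}s_j^{-1/a}=\frac N{k_{C_j}}\int_{I_{C_j}}r^{-1/a}=\frac N{k_{C_j}}\int_{C_j\cap\{f>0\}}w\le T_{C_j}^{-1/a},$$
with equality if $s_j>0$ on $J_j$. It follows that $(P,d)$ is feasible for every $d>d_0$. Therefore $\hat d\le d_0+T_B/k\le d_0+2\xi_Br_B^*$.

Suppose $\hat P_B-\hat d>P+d$ throughout $J_j$. Then $\Pi_j(\hat P_B-\hat d)>\Pi_j(P+d)\ge T_{C_j}>0$, which contradicts feasibility. The same argument applies with the two pairs exchanged.

By continuity, each $J_j$ contains a point where $|\hat P_B-P|\le d+\hat d$. These $m$ points are at least $1/(2m)$ apart. Lagrange interpolation, with $d\downarrow d_0$, gives $\|\hat P_B-P\|_\infty\lesssim\delta_B+\xi_Br_B^*$.

This proves the first bound. The second follows from $|t_B(x)-(G(x)-U_i)/u_B|\le\xi_B$ and the bound on $P'$. ∎

### Proof of Lemma 2

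The ratios $(U_{i+l}-U_i)/u_B$ are the order statistics of $k-1$ uniform variables, and $u_C$ has the Beta$(k_C,N-k_C)$ law. The Dvoretzky–Kiefer–Wolfowitz inequality and binomial tail bounds give the exponential inequality.

Since $k_C\ge40$, both $z_C$ and $1/z_C$ have bounded moments of order 18. Together with the exponential inequality, this gives $\mathbb E\xi_B^p\lesssim k^{-p/2}$ for $1\le p\le9$.

Now fix $u=G(x)$ and $k<N$; the case $k=N$ is already covered. The pair $(\xi_B,u_B)$ depends only on the spacings inside $B$, and its law does not depend on the starting rank $i$. The other spacings, divided by $1-u_B$, are independent of this pair. They are distributed as the spacings of uniform order statistics $0=V_0<\dots<V_{N-k}=1$.

The event $u\in I_B$ says that $V_i$ lies in an interval determined by $u$ and $u_B$. The intersection of this interval with $[0,1]$ has length at most $2u_B$. The expected number of multiples $i$ of $k$ with $V_i$ in it is thus at most $3+2Nu_B/k$. Summing over the blocks of size $k$,
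$$\mathbb E\xi_k(x)^p\le\mathbb E\big[\xi_B^p(3+2z_B)\big]\lesssim\mathbb E\big[\xi_B^p(1+\xi_B)\big]\lesssim k^{-p/2}.\qquad∎$$

### Proof of Lemma 3

It suffices to consider finite sequences of points along which the increments of $r$ alternate in sign. If there are fewer than $2m$ increments, the variation of $r^{1/m}$ along the sequence is at most $2m\|r\|_\infty^{1/m}$.

Otherwise, divide the increments into consecutive groups of between $2m$ and $4m$. For $m\ge2$, the interval $A$ spanned by a group contains at least $m$ zeros of $r'$. By Rolle's theorem, each of $r',\dots,r^{(m-1)}$ vanishes somewhere in $A$. Hence
$$\operatorname{osc}_Ar\le|A|^{m-1}\int_A|r^{(m)}|,$$
which is also true for $m=1$. Since $|s^{1/m}-t^{1/m}|\le|s-t|^{1/m}$, Hölder's inequality bounds the variation by
$$4m\sum_A|A|^{1-1/m}\Big(\int_A|r^{(m)}|\Big)^{1/m}\le4m\|r^{(m)}\|_1^{1/m}.\qquad∎$$

### Proof of Lemma 4

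Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\psi=1$ on $[1/3,2/3]$. Let $\Psi(y)=\int_0^y\psi$ and $\epsilon_i=c(nh_i)^{-1/2}$, with $c$ small.

On the image of cell $i$, the baseline density of $Z$ is the constant $t_i^{1/a}$. Multiply it by $1+\omega_i\epsilon_i\psi(y)$, where $y\in[0,1]$ is the affine coordinate of that image and $\omega_i\in\{0,1\}$. Call the resulting density $\bar g_\omega$. Put
$$\theta_\omega=(\bar g_\omega\circ W)^a,\qquad f_\omega=\mu_\omega\,\bar g_\omega\circ W,\qquad \mu_\omega^{-1}=\int\bar g_\omega\circ W.$$
Then $\int wf_\omega=\mu_\omega$, and $W(Y)$ has density $\bar g_\omega$ under $f_\omega$. We have $\mu_\omega\asymp1$: indeed $\theta_\omega=1$ on $X_0$, $\bar g_\omega\le2$, and $w\gtrsim1$ on $\mathcal X\cap(1,\infty)$.

*Membership in $\mathcal F$.* The perturbation preserves the mass of each cell. Hence $\theta_\omega=\rho_\omega\circ G_\omega$, where $\rho_\omega=\rho$ outside the cells. On cell $i$, in its affine coordinate, $\rho_\omega=t_i\phi_{\omega_i\epsilon_i}$, with
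$$\phi_\epsilon\big(y+\epsilon\Psi(y)\big)=(1+\epsilon\psi(y))^a.$$
The function $\phi_\epsilon$ equals one near the endpoints and is jointly smooth in $\epsilon$ and its argument, with $\phi_0\equiv1$. So $\|\phi_\epsilon^{(m)}\|_\infty\lesssim\epsilon$, and
$$\|\rho_\omega^{(m)}\|_2^2\lesssim\|\rho^{(m)}\|_2^2+\sum_it_i^2\epsilon_i^2h_i^{1-2m}\lesssim1.$$
Thus $f_\omega\in\mathcal F$, with $r=\mu_\omega^a\rho_\omega$, when $U$ and $M$ are large enough.

*The risk.* We use Assouad's lemma [21, Section 2.7.2] in the following form. Suppose the candidate functions are switched independently on disjoint sets, and switch $i$ has squared $L_2$ size $d_i$. If every single switch changes the law of the sample by at most $1/2$ in total variation, then the minimax squared $L_2$ risk is $\gtrsim\sum_id_i$.

Here one switch changes the law of one observation by $O(h_i\epsilon_i^2)=O(c^2/n)$ in squared Hellinger distance. The total variation condition therefore holds for small $c$. Also $d_i\gtrsim t_i^2\epsilon_i^2\ell_i$. This proves the stated bound for estimating $\theta_\omega$.

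Finally, take any estimator $\hat f^a$ of $f_\omega^a=\mu_\omega^a\theta_\omega$. Estimate $\mu_\omega^a$ by the mean of $\hat f^a$ over $X_0$, clipped to the range of $\mu_\omega^a$, and divide $\hat f^a$ by this value. Since $\|\theta_\omega\|_2\lesssim1$, the result estimates $\theta_\omega$ with error $O(\|\hat f^a-f_\omega^a\|_2)$. The bound therefore holds for $R_n$. ∎

## References

1. B. K. Alpert (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.
2. M. Sh. Birman and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2.
3. C. Chesneau (2010). Wavelet block thresholding for density estimation in the presence of bias. *J. Korean Statist. Soc.* 39.
4. C. Chesneau, I. Dewan and H. Doosti (2016). Nonparametric estimation of a quantile density function by wavelet methods. *Comput. Statist. Data Anal.* 94.
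5. F. Colombini, E. Jannelli and S. Spagnolo (1983). Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa* 10.
6. D. R. Cox (1969). Some sampling problems in technology. In *New Developments in Survey Sampling*. Wiley.
7. S. Efromovich (2004). Density estimation for biased data. *Ann. Statist.* 32.
8. H. El Barmi and J. S. Simonoff (2000). Transformation-based density estimation for weighted distributions. *J. Nonparametr. Stat.* 12.
9. A. Goldenshluger and O. Lepski (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* 159.
10. M. C. Jones (1991). Kernel density estimation for length biased data. *Biometrika* 78.
11. M. C. Jones (1992). Estimating densities, quantiles, quantile densities and density quantiles. *Ann. Inst. Statist. Math.* 44.
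12. A. Juditsky and S. Lambert-Lacroix (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* 10.
13. G. Kerkyacharian and D. Picard (2004). Regression in random design and warped wavelets. *Bernoulli* 10.
14. M. Laczkovich and D. Preiss (1985). $\alpha$-variation and transformation into $C^n$ functions. *Indiana Univ. Math. J.* 34.
15. O. V. Lepski, E. Mammen and V. G. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25.
16. M. H. Montoril, A. Pinheiro and B. Vidakovic (2021). Wavelet-based estimation of power densities of size-biased data. arXiv:2112.12895.
17. E. Parzen (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74.
18. A. Pinheiro and B. Vidakovic (1997). Estimating the square root of a density via compactly supported wavelets. *Comput. Statist. Data Anal.* 25.
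19. P. Ramírez and B. Vidakovic (2010). Wavelet density estimation for stratified size-biased sample. *J. Statist. Plann. Inference* 140.
20. D. Ruppert and D. B. H. Cline (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. *Ann. Statist.* 22.
21. A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
22. G. Wahba (1971). A polynomial algorithm for density estimation. *Ann. Math. Statist.* 42.
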